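# Cross-validation selects a local maximum of the error of the Bernstein estimator for smooth densities vanishing at the end points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bernstein density estimator of degree $m$ sees a sample of size $n$ only through the grid $k/m$, and this grid moves when $m$ is changed by one. We study the effect on the integrated squared error and on least squares cross-validation, for a non-uniform density with four continuous derivatives on $[0,1]$. For degrees $m\le n$ of larger order than $n^{4/11}$, cross-validation prefers the worse of two consecutive degrees with limiting probability $0.714\ldots$. If the density also vanishes at $0$ and $1$, then the cross-validated degree, although asymptotically optimal, is a strict local *maximum* of the error with probability tending to one. For such densities we find the height and shape of this peak, and show that the nearest other degree with at least as large an error lies at distance $n^{0.0971\ldots+o_P(1)}$. Both constants are explicit and do not depend on the density.

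*MSC:* 62G07; 62G20

*Keywords:* Bernstein polynomials; Cross-validation; Degenerate U-statistics; Integrated squared error

## 1. Introduction

Since Rudemo (1982) and Bowman (1984), least squares cross-validation has been a standard way to choose the smoothing parameter of a density estimator. For kernel estimators it is asymptotically optimal (Stone, 1984). For smooth kernels, both the criterion and the error are close to parabolas near the optimal bandwidth (Hall and Marron, 1987), although their minimizers are negatively correlated (see Hall and Johnstone, 1992). Hall and Marron (1991) explained spurious local minima of the criterion through a Gaussian approximation. Maillard (2021) obtained local approximations of related criteria for series estimators.

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[0,1]$, with empirical distribution function $F_n$. With $b_k(m,x)=\binom mk x^k(1-x)^{m-k}$, the Bernstein estimator of Vitale (1975) is

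$$\tilde f_{n,m}(x)=m\sum_{k=0}^{m-1}\{F_n((k+1)/m)-F_n(k/m)\}\,b_k(m-1,x).\tag{1.1}$$

Babu et al. (2002) obtained it by differentiating a polynomial distribution function of degree $m$, and proved strong consistency and asymptotic normality. In their examples they chose $m$ by trying several values. The mean integrated squared error behaves like that of a kernel estimator with bandwidth $m^{-1/2}$ (see Leblanc, 2010).

However, $m$ also fixes the points at which $F_n$ is read, and passing to $m+1$ regroups a positive fraction of the observations. What does this do to the error? In particular, is the degree chosen by cross-validation better than the degrees next to it?

Denote the error and the cross-validation criterion by

$$L_0(m)=\int(\tilde f_{n,m}-f)^2,\qquad L_1(m)=\int\tilde f_{n,m}^2-\frac2n\sum_{i=1}^n\tilde f^{(-i)}_{n,m}(X_i),\tag{1.2}$$

where $\tilde f^{(-i)}_{n,m}$ is computed without $X_i$. Let $\hat m$ be the smallest minimizer of $L_1$ over $1\le m\le n$.

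Section 2 gives the joint limit law of the increments of $L_0$ and $L_1$ for smooth $f$. Section 3 shows that if $f$ also vanishes at both end points, then with probability tending to one $\hat m$ is the *worst* degree in a neighbourhood of polynomial size, whose exponent we determine. The effect is of second order, and is invisible in expansions of the risk and in first order optimality theorems. Section 4 evaluates the constants in examples.

## 2. Asymptotic properties of $L_0$ and $L_1$

We assume from now on that $f$ is not uniform and has four continuous derivatives on $[0,1]$. Let $q(x)=x(1-x)$ on $[0,1]$, extended with period one, and put

$$g=(qf')',\qquad R=\int_0^1g^2,\qquad w_j=\int_0^1\frac{q(jx)f(x)^2}{q(x)^{3/2}}\,dx\quad(j\in\mathbf Z).$$

Then $R>0$, and $0<w_j<\infty$ for $j\ne0$. With $\phi$ the standard normal density and $\theta,\theta'\in\{0,1\}$, let $\psi_\theta=(\phi*\phi-\theta\phi)'$ and

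$$\kappa_{\theta\theta'}=\int\psi_\theta\psi_{\theta'}=\frac{4^{-3/2}-(\theta+\theta')3^{-3/2}+\theta\theta'2^{-3/2}}{\sqrt{2\pi}},\qquad \rho=\frac{-\kappa_{01}}{\sqrt{\kappa_{00}\kappa_{11}}}\approx0.6234 .$$

We write $\Delta$ for the forward difference in $m$.

**Theorem 2.1.** *Let $m\le n$ and $nm^{-11/4}\to c\in[0,\infty)$. The finite dimensional distributions of $nm^{1/4}\Delta L_\theta(m+j)$, $\theta\in\{0,1\}$, $j\in\mathbf Z$, converge to those of a Gaussian array $Z_j^\theta$ with mean $-cR/2$ and*

$$\operatorname{Cov}(Z_i^\theta,Z_{i+j}^{\theta'})=2\kappa_{\theta\theta'}(w_{j+1}-2w_j+w_{j-1}).\tag{2.1}$$

**Corollary 2.1.** *If $m\le n$ and $m/n^{4/11}\to\infty$, then*

$$\Pr\{\Delta L_0(m)\,\Delta L_1(m)<0\}\to\tfrac12+\pi^{-1}\arcsin\rho=0.714\ldots.$$

*Moreover, the proportion of the degrees up to $m$ that are strict local minima of $L_\theta$ converges in probability to*

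$$\frac14+\frac1{2\pi}\arcsin\Big(1-\frac{w_2}{2w_1}\Big)\in\Big(\frac14,\frac12\Big).\tag{2.2}$$

The proofs rest on five lemmas, for which we fix some notation. Let $P$ be the law of $X_1$, $P_n$ the empirical measure, and $a_n=(n^{-1}\log n)^{1/2}$. Constants $C$ do not depend on $m$ or $n$, and "w.h.p." means with probability tending to one.

Kernels $A(x,y)$ act on functions, and are composed, with respect to Lebesgue measure, and $A^*(x,y)=A(y,x)$. We write $\|\cdot\|$ for the supremum norm, $\|A\|_2$ for the norm in $L^2(P\times P)$, and $\|A\|_{\rm op}$ for the norm of $\varphi\mapsto\int A(\cdot,y)\varphi(y)\,dP(y)$ on $L^2(P)$. Set

$$r_A(x)=\|A(x,\cdot)\|_{L^2(P)}+\|A(\cdot,x)\|_{L^2(P)},\qquad Q(A)=\frac1{n-1}\sum_{i\ne j}A^c(X_i,X_j),$$

where $A^c$ is $(A+A^*)/2$ centred under $P$ in each variable. Thus $EQ(A)^2\le4\|A\|_2^2$.

For $x$ in the cell $I_k=((k-1)/m,k/m]$, let $K_m(x,\cdot)=\beta_{k,m}$ be the Beta$(k,m+1-k)$ density, so that $\tilde f_{n,m}=n^{-1}\sum_iK_m(X_i,\cdot)$. This density has mean $p_k=k/(m+1)$ and variance $v_k/(m+2)$, where $v_k=q(p_k)\asymp\max\{q(x),1/m\}$.

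A log-concave density is bounded by the reciprocal of its standard deviation, and has mass at most $e^{1-s}$ beyond $s$ standard deviations from its mean (Lovász and Vempala, 2007, Section 5). In particular $\beta_{k,m}\le C(m/v_k)^{1/2}$, and clearly $\beta_{k,m}\le m$. The kernels $K_m$ and $N_m=K_mK_m^*$ integrate to one in each variable. Hence they are contractions of $L^2[0,1]$, and both satisfy

$$\|A\|_2\le Cm^{1/4},\qquad\|A\|_{\rm op}\le C,\qquad\|r_A\|\le Cm^{1/2},\qquad\|A\|\le m.\tag{2.3}$$

Finally, for $x\in I_k$ and a function $u$, define

$$\eta_m(x)=\mathbf 1\{x>p_k\}-p_k,\qquad S_m(x)=k-mx-\tfrac12,$$

$$D_m(x,y)=d_k(y)=\beta_{k,m}(y)\frac{y-p_k}{v_k},\qquad J_m^\theta[u](x,y)=2m^{1/4}u(x)(K_md_k-\theta d_k)(y).$$

The first assertion below is a form of the classical degree raising identity for Bernstein polynomials.

**Lemma 2.1.** *We have $\Delta K_m(x,y)=\eta_m(x)D_m(x,y)$. Let $u=\eta_m$, or let $u=S_m$ and $f(0)=f(1)=0$. Then $J=J_m^\theta[u]$ satisfies, for $x\in I_k$,*

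$$\|J\|_2\le C,\quad\|J\|_{\rm op}\le Cm^{-1/4},\quad r_J(x)\le C(v_k^{-3/4}+m^{1/4}),\quad|J(x,y)|\le Cm^{1/4}/v_k.\tag{2.4}$$

*Restricting $u$ to $[\delta,1-\delta]$ preserves these bounds and changes $J$ by at most $C(\delta+1/m)^{1/4}$ in $\|\cdot\|_2$.*

**Proof.** On $I_k$ we have $\lceil(m+1)x\rceil=k+\mathbf 1\{x>p_k\}$. Also

$$\beta_{k+1,m+1}(y)=\beta_{k,m}(y)\frac y{p_k},\qquad\beta_{k,m+1}(y)=\beta_{k,m}(y)\frac{1-y}{1-p_k}.$$

This proves the identity. It also gives $d_k=\beta_{k+1,m+1}-\beta_{k,m+1}$, whence $\sum_k|d_k|\le4m$.

The density $\beta_{k,m}\le m$ is unimodal with a mode within $1/m$ of $p_k$, so $|y-p_k|\beta_{k,m}(y)\le2$. Using also the variance formula, the Cauchy–Schwarz inequality and $\sum_k\beta_{k,m}=m$, we get

$$|d_k|\le\frac2{v_k},\quad\frac1m\sum_kv_kd_k^2\le8,\quad\int d_k^2\le\frac{C}{m^{1/2}v_k^{3/2}},\quad\sum_kv_k\Big(\int d_k\varphi\Big)^2\le\int\varphi^2.\tag{2.5}$$

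In both cases $|u|\le1$ and $\int_{I_k}u^2f\le Cv_k/m$. Indeed $\int_{I_k}\eta_m^2=v_k/m$, and $f\le Cq$ in the second case. Since $K_m$ is an averaging operator and a contraction, the assertions follow from (2.5) and $m^{-1}\sum_{k\le m\delta+1}v_k^{-1/2}\le C(\delta+1/m)^{1/2}$. □

The next lemma combines the martingale method of Hall (1984) with Lindeberg's replacement argument. Imai and Koike (2025) give general approximations of this type over rectangles. We need a version for smooth functions.

**Lemma 2.2.** *Let $\varepsilon>0$, and let $(A_a)$ be a family of $O(n)$ bounded non-random kernels.*

(a) *W.h.p., $|Q(A_a)|\le n^\varepsilon(\|A_a\|_2+n^{-1/2}\|r_{A_a}\|+n^{-1}\|A_a\|)$ for all $a$.*

(b) *Suppose that*

$$\|A_a\|_2\le C,\quad\|A_a\|_{\rm op}\le\omega,\quad\|A_a\|\le Cn^{1/2},\quad\max_a\|r_{A_a}\|+E\max_ar_{A_a}(X_1)^3\le Cn^{3/10}.$$

*Let $Z$ be centred Gaussian with the covariance matrix of $W=(Q(A_a))$. If the absolute values of the partial derivatives of order $i$ of $\varphi\in C^3$ have sum at most $M_i$, $i=2,3$, then*

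$$|E\varphi(W)-E\varphi(Z)|\le Cn^\varepsilon\{M_2\,\omega+(M_2+M_3)n^{-1/5}\}.$$

**Proof.** Let $B$ be centred in each variable, $s\ge2$ and $n'\le n$. The Rosenthal inequality for U-statistics (Giné et al., 2000) gives

$$\Big\|\sum_{i\ne j\le n'}B(X_i,X_j)\Big\|_{L^s}\le C_sn^{2/s}\big(n\|B\|_2+n^{1/2}\|r_B\|+\|B\|\big).\tag{2.6}$$

Part (a) follows by Markov's inequality with $s$ large.

In (b) we may assume $A_a=A_a^c$. Then $W=\sum_j\mu_j$, where $\mu_{ja}=2(n-1)^{-1}\sum_{i<j}A_a(X_i,X_j)$ are martingale differences. Their conditional covariances are

$$\Sigma_j^{ab}=\frac4{(n-1)^2}\sum_{i,i'<j}B(X_i,X_{i'}),\qquad B(x,x')=\int A_a(x,y)A_b(x',y)\,dP(y).$$

Here $\|B\|_2\le C\omega$, $\|r_B\|\le C\omega n^{3/10}$, $\|B\|\le Cn^{3/5}$ and $E|B(X_1,X_1)|\le C$. Apply (2.6) to the terms $i\ne i'$ and the ordinary Rosenthal inequality to the terms $i=i'$. With $s$ large, this yields

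$$E\max_{a,b}|\Sigma_j^{ab}-E\Sigma_j^{ab}|\le Cn^{\varepsilon-1}(\omega+n^{-1/5}).\tag{2.7}$$

Given $X_j$, the $L^s$ norm of $\mu_{ja}$ is at most $Cn^{-1/2}\{r_{A_a}(X_j)+n^{1/s}\}$. Hence $E\max_a|\mu_{ja}|^3\le Cn^{\varepsilon-6/5}$. The same bound holds for independent vectors $\mu_j'\sim N(0,E\Sigma_j)$, which we take independent of the sample. Their sum has the law of $Z$.

Expand $\varphi(s_j+\mu_j)-\varphi(s_j+\mu_j')$ about $s_j=\sum_{i<j}\mu_i+\sum_{i>j}\mu_i'$. The linear terms have mean zero. The mean of the quadratic terms is at most $M_2$ times (2.7) in absolute value, and the remainders contribute at most $CM_3n^{\varepsilon-6/5}$. Summing over $j$ proves (b). □

**Lemma 2.3.** *The bias $e_m=E\tilde f_{n,m}-f$ satisfies $\int e_m^2\ge1/(Cm^2)$ and, uniformly on $(0,1]$,*

$$\Delta e_m=-\frac g{2m^2}+O(m^{-3}),\qquad e_m=\frac g{2m}+O(m^{-2}),\qquad K_me_m=\frac g{2m}+O(m^{-2}).$$

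**Proof.** Taylor's formula at $p_k$ gives

$$c_k:=\int_{I_k}\eta_mf=\frac{(qf')(p_k)}{2m^2}+\frac{(2p_k-1)(qf'')(p_k)}{6m^3}+O(m^{-4}),$$

and this expansion also holds for $c_0=c_{m+1}=0$. Thus $c_{k+1}-c_k=g(k/m)/(2m^3)+O(m^{-4})$. By Lemma 2.1,

$$\Delta e_m=\sum_kc_kd_k=-(m+1)\sum_{k=0}^m(c_{k+1}-c_k)b_k(m,\cdot).$$

Since $g\in C^2$, both its Bernstein polynomial and $K_mg$ equal $g+O(1/m)$. This gives the first expansion. The second follows by summation, as $e_m\to0$, and the third follows from the second.

It remains to exclude $e_m\equiv0$. In that case $\int_0^xf-x$ would be fixed by the Bernstein operator. At an interior maximum of its modulus it would be an average giving positive weight to its zero end values. It would therefore vanish, and $f$ would be uniform. □

**Lemma 2.4.** *Let $A_m^\theta=N_m-2\theta K_m$, $\tau_m(x)=N_m(x,x)$ and $\zeta=(P_n-P)g$. There are random variables $c_{n,\theta}$, free of $m$ and with $c_{n,0}=O(1/n)$, such that w.h.p. $\zeta=O(a_n)$ and, uniformly in $m\le2n$,*

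$$L_\theta(m)=c_{n,\theta}+\int e_m^2+\frac{(1-\theta)\zeta}m+\frac{P_n\tau_m+Q(A_m^\theta)}n+O\Big(\frac{a_n}{m^2}+\frac1{nm}+\frac{a_n}n\Big).\tag{2.8}$$

**Proof.** Let $T_m$ be the average of $N_m(X_i,X_j)$ over $i\ne j$. Then $\int\tilde f_{n,m}^2=T_m+(P_n\tau_m-T_m)/n$. Hoeffding's decomposition gives the identities

$$T_m=\int(f+e_m)^2+2(P_n-P)K_m(f+e_m)+Q(N_m)/n,$$

$$L_\theta(m)=\theta\Big(\int f^2-2P_nf\Big)+\int e_m^2+2(P_n-P)(K_me_m-\theta e_m)+\frac{P_n\tau_m-T_m+Q(A_m^\theta)}n.$$

By Hoeffding's inequality, w.h.p. $(P_n-P)\varphi=O(a_n\|\varphi\|)$ simultaneously for any $O(n)$ given functions. Lemmas 2.2(a) and 2.3, with (2.3), then give $T_m=\int f^2+O(m^{-1}+a_n)$. They also show that the term involving $P_n-P$ in the last display is $(1-\theta)\zeta/m+O(a_nm^{-2})$. □

Put $W_m^\theta=Q(J_m^\theta[\eta_m])$. When $f(0)=f(1)=0$, put also

$$Y_m^\theta=Q(J_m^\theta[S_m]),\qquad w_\infty=\lim_{j\to\infty}w_j=\frac16\int_0^1f^2q^{-3/2}.$$

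**Lemma 2.5.** *Let $m,n\to\infty$. For fixed $j$, $\operatorname{Cov}(W_m^\theta,W_{m+j}^{\theta'})$ converges to (2.1). If $f(0)=f(1)=0$, then for any sequence $j=o(m)$,*

$$\operatorname{Cov}(Y_m^\theta,Y_{m+j}^{\theta'})=2\kappa_{\theta\theta'}(w_\infty-w_j)+o(1).\tag{2.9}$$

**Proof.** Let $J=J_m^\theta[u]$ and $J'=J_{m+j}^{\theta'}[u']$ be the two kernels. By Lemma 2.1 we may restrict $u,u'$ to $[\delta,1-\delta]$ and let $\delta\to0$ at the end. Centring changes a kernel by $O(\|\cdot\|_{\rm op})$ in $\|\cdot\|_2$. So the covariance is $\langle J,J'\rangle+\langle J,J'^*\rangle+o(1)$, with inner products in $L^2(P\times P)$.

Fix $x$, and let $h=(q(x)/m)^{1/2}$ and $k=\lceil mx\rceil$. By Stirling's formula, $h\beta_{k,m}(x+hz)\to\phi(z)$. These densities are bounded and have uniformly exponential tails, so $q(x)d_k(x+hz)\to-\phi'(z)$ in $L^2(dz)$.

Let $\chi$ be the positive or negative part of $\phi'$. The bounded functions $z\mapsto\int K_m(x+hz,y)\chi((y-x)/h)\,dy$ converge pointwise to $\chi*\phi$ and have integral at most $\int\chi$. By Scheffé's lemma they converge in $L^1$, hence in $L^2$. Since $K_m$ is a contraction, (2.5) and dominated convergence in $x$ now give

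$$\|J-u\Psi_\theta\|_2\to0,\qquad\Psi_\theta(x,y)=-\frac{2m^{1/4}}{q(x)}\,\psi_\theta\Big(\frac{y-x}h\Big).$$

As $j=o(m)$, the same argument gives $\|J'-u'\Psi_{\theta'}\|_2\to0$.

For $y\in[\delta,1-\delta]$, the function $x\mapsto\Psi_\theta(x,y)\Psi_{\theta'}(y,x)f(x)$ has supremum and total variation $O(m^{1/2})$ on $[\delta,1-\delta]$. Both $\eta_m$ and $S_m$ integrate to zero over each cell, so $u$ has a primitive of size $O(1/m)$. Integration by parts gives $\langle J,J'^*\rangle\to0$. On the other hand,

$$\langle J,J'\rangle=4\kappa_{\theta\theta'}\int_\delta^{1-\delta}uu'f^2q^{-3/2}+o(1).$$

Now $S_m(x)=\sum_{s\ge1}\sin(2\pi smx)/(\pi s)$ in $L^2[0,1]$, uniformly in $m$. By the Riemann–Lebesgue lemma, only the differences of frequencies with equal $s$ survive in $S_mS_{m+j}$. Thus, for bounded $\varphi$,

$$\int S_mS_{m+j}\varphi=\int\sum_{s\ge1}\frac{\cos2\pi sjx}{2\pi^2s^2}\,\varphi(x)\,dx+o(1)=\int\Big(\frac1{12}-\frac{q(jx)}2\Big)\varphi(x)\,dx+o(1).$$

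This proves (2.9). The first assertion follows because $\eta_m=S_{m+1}-S_m+O(1/m)$. □

**Proof of Theorem 2.1.** Take differences in (2.8) and multiply by $nm^{1/4}$. The remainder and the term in $\zeta$ tend to zero. The bias term tends to $-cR/2$ by Lemma 2.3.

On $I_k$ we have $\Delta\tau_m=\eta_m^2\int d_k^2+2\eta_m\int d_k\beta_{k,m}$. The density proportional to $\beta_{k,m}^2$ has mean $(2k-1)/(2m)=p_k+O(1/m)$, so both integrals are $O(m^{-1/2}v_k^{-3/2})$. Since $\int_{I_k}|\eta_m|=2v_k/m$, we get $P|\Delta\tau_m|=O(m^{-1/2})$, and this term is negligible too.

By Lemma 2.1,

$$m^{1/4}Q(\Delta A_m^\theta)=W_m^\theta+m^{1/4}Q\big(\Delta K_m(\Delta K_m)^*\big),$$

and the last kernel has $\|\cdot\|_2=O(m^{-3/4})$ by (2.5). Hence $nm^{1/4}\Delta L_\theta(m+j)=-cR/2+W^\theta_{m+j}+o_P(1)$.

After restriction of $\eta_{m+j}$ to $[\delta,1-\delta]$, each of the finitely many kernels $J$ involved has $\|J\|=O(n^{1/4})$ and $Er_J(X_1)^3\le C\|J\|\,\|J\|_2^2=O(n^{1/4})$. Lemma 2.2(b) applies with $\omega=Cm^{-1/4}=O(n^{-1/11})$. Letting $\delta\to0$ and using Lemma 2.5 completes the proof. □

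**Proof of Corollary 2.1.** Two centred jointly normal variables with correlation $-r$ have opposite signs with probability $\frac12+\pi^{-1}\arcsin r$. This gives the first claim, and shows that $\Pr(Z_0^\theta<0<Z_1^\theta)$ equals (2.2). The stated range follows from

$$w_1-w_2/2=\int\min(x,1-x)^2f^2q^{-3/2}\in(0,w_1).$$

Since $|q((j+1)x)-2q(jx)+q((j-1)x)|\le4q(x)$, the Riemann–Lebesgue lemma shows that (2.1) tends to zero as $j\to\infty$. So $Z^\theta$ is ergodic. Cut $[\delta m,m]$ into blocks of a fixed length $j_0$. Theorem 2.1 holds along every sequence of blocks, hence uniformly over them. The ergodic theorem gives the second claim on letting $n\to\infty$, then $j_0\to\infty$ and $\delta\to0$. □

## 3. Asymptotic properties of $\hat m$

In this section we assume in addition that $f(0)=f(1)=0$. Let

$$V=\int f(4\pi q)^{-1/2},\qquad\nu=(Rn/V)^{2/5},$$

so that $\nu$ minimizes $R/(4m^2)+Vm^{1/2}/n$.

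**Theorem 3.1.** *We have $L_0(\hat m)/\min_{m\le n}L_0(m)\to1$ in probability. For each fixed $j\ne0$ and $\theta\in\{0,1\}$,*

$$\frac{n\nu^{1/4}}{\sqrt{\log n}}\{L_\theta(\hat m+j)-L_\theta(\hat m)\}\xrightarrow{P}\frac{\kappa_{\theta1}\,w_j}{\sqrt{\kappa_{11}w_\infty}}.\tag{3.1}$$

*Since $\kappa_{01}<0$, the degree $\hat m$ is w.h.p. a strict local maximum of $L_0$.*

**Theorem 3.2.** *Let $\hat d$ be the distance from $\hat m$ to the nearest degree $m\ne\hat m$ with $L_0(m)\ge L_0(\hat m)$. Then*

$$\frac{\log\hat d}{\log n}\xrightarrow{P}\frac{\rho^2}4=0.0971\ldots.$$

The proofs separate $L_1$ into a convex part and the rough sequence $Y_m^1$. The convex part leaves about $n^{1/4}$ degrees in competition, and $\hat m$ falls at an extreme low value of $Y^1$ among them. The correlation $-\rho$ then forces a high value of $Y^0$. The main difficulty is that the position of the competing degrees depends on the same data.

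We begin with the separation. Put $\lambda=\log^2n$.

**Lemma 3.1.** *There are non-random kernels $\bar A_m^\theta$ such that, uniformly in $\nu/2\le m\le3\nu/2$,*

$$|\Delta^i\bar A_m^\theta|\le C(\lambda^2/\nu)^i(N_m+K_m),\qquad i=0,1,2,\tag{3.2}$$

*and w.h.p. $m^{1/4}Q(A_m^\theta-\bar A_m^\theta)=Y_m^\theta+o(1)$.*

**Proof.** Let

$$\Omega=\{(x,y):q(x)\ge\nu^{-3/4},\ |y-x|\le\lambda(q(x)/\nu)^{1/2}\},\qquad\ell(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y},$$

and define

$$\bar K_m(x,y)=\Big(\frac m{2\pi q(y)}\Big)^{1/2}e^{-m\ell(x,y)}\mathbf 1_\Omega,\qquad\bar A_m^\theta=\bar K_m\bar K_m^*-2\theta\bar K_m.$$

The midpoint of the cell containing $x$ is $x'=x+S_m(x)/m$. On $\Omega$, Stirling's formula gives

$$K_m(x,y)=\Big(\frac m{2\pi q(y)}\Big)^{1/2}e^{-m\ell(x',y)}\Big\{1+O\Big(\frac1{\nu q(x)}\Big)\Big\}.$$

On $\Omega$ we also have $\partial_x^2\ell=1/q(x)$ and $\partial_x\ell=-(y-p_k)/v_k+O(\lambda^2/(\nu q(x)))$. Consequently

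$$H:=K_m-\bar K_m-S_mD_m=O\Big(\frac{\lambda^2K_m}{\nu q(x)}\Big)\quad\text{on }\Omega,\tag{3.3}$$

and $\bar K_m\le2K_m$ for large $n$. The first two derivatives of $\log\bar K_m$ in $m$ are $O(\lambda^2/\nu)$ and $O(\nu^{-2})$ on $\Omega$. This proves (3.2).

Next we estimate $\iint H^2f(x)\,dx\,dy$, using $f\le Cq$ and $\int(K_m^2+D_m^2)\,dy\le C(\nu/q(x))^{1/2}$. The set $q(x)<\nu^{-3/4}$ contributes $O(\nu^{-5/8})$. By (3.3), $\Omega$ contributes $O(\lambda^4\nu^{-9/8})$. The rest contributes less than any power of $1/n$, by the log-concave tail bound.

For $B=K_m-\bar K_m=S_mD_m+H$, (2.5) therefore gives $\iint B^2f(x)\,dx\,dy=O(\nu^{-1/2})$. Since

$$A_m^\theta-\bar A_m^\theta=BK_m^*+K_mB^*-BB^*-2\theta B,$$

the symmetrization of $m^{1/4}(A_m^\theta-\bar A_m^\theta)-J_m^\theta[S_m]$ has $\|\cdot\|_2=O(\nu^{-1/16})$. By (2.3), (2.4) and (3.2), it has $\|r\|=O(n^{3/10})$ and supremum $O(n^{1/2})$. Lemma 2.2(a) finishes the proof. □

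Define

$$\alpha=\tfrac54V\nu^{-5/4}\asymp n^{-1/2},\qquad\xi=Q\big(\lambda^{-2}\nu^{3/4}\Delta\bar A^1_{\lfloor\nu\rfloor}\big),\qquad m^*=\nu-\frac{\lambda^2}{\alpha\nu^{1/2}}\,\xi.$$

By (3.2), the kernel of $\xi$ is dominated by $C\nu^{-1/4}(N_{\lfloor\nu\rfloor}+K_{\lfloor\nu\rfloor})$. So $E\xi^2\le C$, and $m^*-\nu=O_P(\lambda^2n^{3/10})$.

**Proposition 1.** *The first assertion of Theorem 3.1 holds. Moreover, for $0<\varepsilon<1/100$, w.h.p.*

(i) $|\hat m-m^*|\le n^{1/4+\varepsilon}$ *and* $|\hat m-\nu|\le n^{3/10+\varepsilon}$;

(ii) $Y^1_{\hat m}\le Y^1_{\hat m+j}+1$ *for all* $|j|\le n^{1/4-2\varepsilon}$;

(iii) $n\nu^{1/4}\{L_\theta(\hat m+j)-L_\theta(\hat m)\}=Y^\theta_{\hat m+j}-Y^\theta_{\hat m}+o(1)$ *uniformly in* $|j|\le n^{1/8}$.

**Proof.** All bounds on random quantities below hold w.h.p. Stirling's formula, applied to $\int\beta_{k,m}^2$, gives

$$\tau_m=(m/(4\pi q))^{1/2}\{1+O(1/(mq))\}.$$

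Also $\tau_m\le m$ and $P\tau_m^2\le Cm$. As $\int fq^{-3/2}<\infty$, Bernstein's inequality yields, uniformly in $m\le n$,

$$P_n\tau_m=Vm^{1/2}+O(m^{-1/2}+a_nm^{1/2}+a_n^2m).\tag{3.4}$$

By Lemma 2.2(a), $Q(A_m^\theta)=O(n^\varepsilon m^{1/4})$. So (2.8) and Lemma 2.3 give, uniformly in $m\le n$,

$$L_\theta(m)-c_{n,\theta}=(1+o(1))\Big(\int e_m^2+\frac{Vm^{1/2}}n\Big).$$

This proves the first assertion of Theorem 3.1, and shows that $\hat m/\nu\to1$.

On $[\nu/2,3\nu/2]$, relations (2.8) and (3.4) with Lemmas 2.3 and 3.1 give

$$n\nu^{1/4}\{L_\theta(m)-c_{n,\theta}\}=G_\theta(m)+(\nu/m)^{1/4}Y_m^\theta+o(1),\tag{3.5}$$

where

$$G_\theta(m)=\nu^{1/4}\Big\{\frac{nR}{4m^2}+Vm^{1/2}+\frac{(1-\theta)n\zeta}m+Q(\bar A_m^\theta)\Big\}.$$

By Lemma 2.2(a), (2.4) and (3.2),

$$Y_m^\theta=O(n^\varepsilon),\qquad\nu^{1/4}Q(\Delta\bar A_m^\theta)=O(n^{\varepsilon-1/5}),\qquad\nu^{1/4}Q(\Delta^2\bar A_m^\theta)=O(n^{\varepsilon-3/5}).$$

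The non-random part of $G_\theta$ has derivative zero at $\nu$, and second derivative $\alpha(6s^{-4}-s^{-3/2})/5$ at $s\nu$. Hence $\Delta^2G_1\asymp\alpha$ throughout the interval. Summing second differences from $\lfloor\nu\rfloor$, we obtain

$$\Delta G_1(m)=\alpha\{m-m^*+O(n^{1/5+4\varepsilon})\}\qquad\text{for }|m-\nu|\le n^{3/10+2\varepsilon}.$$

So a minimizer $\bar m$ of the convex sequence $G_1$ satisfies $\bar m-m^*=o(n^{1/4})$. By (3.5), $G_1(\hat m)-G_1(\bar m)=O(n^\varepsilon)$, and thus $\hat m-\bar m=O(n^{1/4+\varepsilon/2})$. This gives (i).

Within $n^{1/4}$ of $\hat m$, the factor $(\nu/m)^{1/4}$ in (3.5) may now be replaced by one. In that range $\Delta G_1=O(n^{-1/4+\varepsilon/2})$ and $\Delta G_0=O(n^{-1/5+\varepsilon})$. These bounds give (ii) and (iii). □

We now standardize. Let $t=(\frac12\log n)^{1/2}$, $\gamma_j=1-w_j/w_\infty$, and

$$U_m^1=-\frac{Y_m^1}{\sqrt{2\kappa_{11}w_\infty}},\qquad U_m^0=\frac{Y_m^0}{\sqrt{2\kappa_{00}w_\infty}},\qquad|m-\nu|\le2n^{1/3}.$$

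Then $\gamma_0=1$, $-\frac12\le\gamma_j<1$ for $j\ne0$, and $\gamma_j\to0$. By (2.9), uniformly over this range,

$$\operatorname{Cov}(U_m^\theta,U_{m+j}^\theta)=\gamma_j+o(1),\qquad\operatorname{Cov}(U_m^1,U_{m+j}^0)=\rho\gamma_j+o(1).\tag{3.6}$$

By the *Gaussian model* we mean the centred Gaussian vector with the same covariance matrix as $(\xi,U^0,U^1)$.

A *system* is a set of at most $n$ inequalities $F_i\ge0$, together with a non-random position in $[\nu-n^{1/3},\nu+n^{1/3}]$. Each $F_i$ has the form $\pm U_m^\theta+c$, with $c$ non-random. For a system $s$, let $\pi_s(K)$ be the probability in the Gaussian model that all its $F_i$ are at least $-K$.

**Lemma 3.2.** *Fix $0<\varepsilon<1/100$ and consider at most $n^2$ systems. Suppose that for each fixed $K$, the sum of $\pi_s(K)$ over the systems positioned in an interval of length $6n^{1/4+\varepsilon}$ tends to zero, uniformly in the interval. Then w.h.p. the data satisfy no system positioned within $2n^{1/4+\varepsilon}$ of $m^*$.*

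**Proof.** With $m_s$ the position of $s$, the event to be excluded is $\Phi\ge0$, where

$$\Phi=\max_s\min\Big\{2+\frac{m_s-m^*}{n^{1/4+\varepsilon}},\ 2-\frac{m_s-m^*}{n^{1/4+\varepsilon}},\ \min_iF_{s,i}\Big\}.$$

Each affine function here involves one coordinate of $(\xi,U^0,U^1)$, with coefficient at most $\Lambda=C\lambda^2n^{1/20-\varepsilon}$ in absolute value.

As in Chernozhukov et al. (2013), replace $\max x_i$ by $T^{-1}\log\sum e^{Tx_i}$, and treat the minimum likewise. With $T$ a large multiple of $\log n$, this changes $\Phi$ by at most $1/4$. Composing with a smooth step function gives $\varphi$ with

$$\mathbf 1\{\Phi\ge0\}\le\varphi\le\mathbf 1\{\Phi\ge-1\},\qquad M_i\le C(\Lambda\log n)^i.$$

By (2.3), (2.4) and (3.2), Lemma 2.2(b) applies with $\omega=Cn^{-1/10}$. In particular, its third moment condition holds because

$$\int f\max(q,1/\nu)^{-9/4}+\nu^{3/4}=O(n^{3/10}).$$

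The resulting error is at most a power of $\log n$ times $n^{-\varepsilon}+n^{-1/20}$. It therefore suffices to show that $\Pr(\Phi\ge-1)\to0$ in the Gaussian model.

There, write $\xi$ as a multiple of a standard normal variable $z$. Each $U_m^\theta$ is a bounded multiple of $z$ plus a residual, and the residuals are independent of $z$. Hence, given a value of $z$ with $|z|\le K$, the probability that all $F_{s,i}\ge-1$ is at most $\pi_s(K')/\Pr(|z|\le1)$, where $K'=1+C(K+1)$.

Given $z$, only the systems in one interval of length $6n^{1/4+\varepsilon}$ can produce $\Phi\ge-1$. So $\limsup\Pr(\Phi\ge-1)\le\Pr(|z|>K)$, and $K$ is arbitrary. □

We shall use two standard Gaussian bounds. A centred normal variable of variance at most $1+o(1)$ exceeds $ct$, $c>0$, with probability at most $n^{-c^2/4+o(1)}$. Next, suppose $n^{a+o(1)}$ centred jointly normal variables, $a>0$, have variances $1+o(1)$ and covariances $o(1)$, uniformly. By the Sudakov–Fernique inequality their maximum has mean at least $(2\sqrt a-o(1))t$. Gaussian concentration then gives

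$$\Pr\{\max\le(2\sqrt a-c)t\}\le n^{-c^2/4+o(1)}\tag{3.7}$$

(see Adler and Taylor, 2007, Chapter 2). Neither bound is affected by shifting the threshold by a constant.

**Proof of Theorem 3.1.** Fix $0<\delta<1/10$ and let $\varepsilon=\delta^2/100$.

Cut the degrees into blocks of length $\lfloor n^{1/4-2\varepsilon}\rfloor$. To each block attach the system "$U_m^1\le(1-\delta)t$ for all $m$ in the block", positioned at its left end. Apply (3.7) to the multiples of $\lceil\log n\rceil$ in the block, as (3.6) permits. This gives $\pi_s(K)\le n^{-\delta^2/16+o(1)}$.

An interval of length $6n^{1/4+\varepsilon}$ meets $O(n^{3\varepsilon})$ blocks, so Lemma 3.2 applies. By Proposition 1(i), w.h.p. the block containing $\hat m$ has some $U_m^1>(1-\delta)t$. By Proposition 1(ii), $U^1_{\hat m}\ge(1-\delta)t-C$.

The systems "$U_m^1\ge(1+\delta)t$", positioned at $m$, have $\pi_s(K)\le n^{-1/4-\delta/2+o(1)}$. Lemma 3.2 excludes them at $m=\hat m$. As $\delta$ is arbitrary,

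$$U^1_{\hat m}/t\xrightarrow{P}1.\tag{3.8}$$

By (3.8), when excluding a system at $m=\hat m$ we may add to it the two inequalities $|U_m^1-t|\le\varepsilon t$. After relaxation by $K$, these have Gaussian probability at most $n^{-1/4+\varepsilon/2+o(1)}$. Lemma 3.2 therefore yields the following rule.

> (∗) Attach $O(n)$ systems to each position $m$. Suppose that in the Gaussian model, given $U_m^1=z$, their probabilities after relaxation by any fixed $K$ have sum $O(n^{-2\varepsilon})$, uniformly in $m$ and in $|z-t|\le2\varepsilon t$. Then w.h.p. none of the systems attached to $\hat m$ is satisfied.

By (3.6), given $U_m^1=z$, the Gaussian variable $U^\theta_{m+j}$ has mean $(\rho^{1-\theta}\gamma_j+o(1))z$ and variance at most $1+o(1)$. For fixed $j$, each of the two systems

$$\pm(U^\theta_{m+j}-\rho^{1-\theta}\gamma_jt)\ge\delta t$$

thus has conditional probability at most $n^{-\delta^2/16+o(1)}$. By (∗), and since $\delta$ is arbitrary,

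$$U^\theta_{\hat m+j}/t\xrightarrow{P}\rho^{1-\theta}\gamma_j,\qquad j\in\mathbf Z.\tag{3.9}$$

Substituting (3.9) in Proposition 1(iii) gives (3.1). □

**Proof of Theorem 3.2.** Fix $0<a<1/8$, keep $\delta$ and $\varepsilon$ as above, and choose $j_0$ with $|\gamma_j|\le\delta/4$ for $|j|>j_0$.

For $j_0<|j|\le n^a$, the system "$U^0_{m+j}\ge(2\sqrt a+\delta)t$" has conditional probability at most

$$n^{-(2\sqrt a+\delta/2)^2/4+o(1)}\le n^{-a-\delta^2/16+o(1)}.$$

By (∗), w.h.p.

$$\max_{j_0<|j|\le n^a}U^0_{\hat m+j}<(2\sqrt a+\delta)t.\tag{3.10}$$

Now let $j$ run through the positive multiples of $\lceil\log n\rceil$ up to $n^a$. Given $U_m^1=z$, the Gaussian variables $U^0_{m+j}$ have means $o(t)$, variances $1+o(1)$ and covariances $o(1)$. By (3.7), the system requiring all of them to be at most $(2\sqrt a-\delta)t$ has conditional probability at most $n^{-\delta^2/4+o(1)}$. By (∗), w.h.p.

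$$\max_{0<j\le n^a}U^0_{\hat m+j}>(2\sqrt a-\delta)t.\tag{3.11}$$

Recall from (3.9) that $U^0_{\hat m}/t\to\rho$. If $a<\rho^2/4$, take $\delta<\rho-2\sqrt a$. Then (3.9) for $|j|\le j_0$ and (3.10) show that w.h.p. $U^0_{\hat m}-U^0_{\hat m+j}\ge t/C$ for all $0<|j|\le n^a$. Proposition 1(iii) gives $\hat d>n^a$ w.h.p.

If $\rho^2/4<a<1/8$, take $\delta<2\sqrt a-\rho$. Then (3.11) and Proposition 1(iii) give $\hat d\le n^a$ w.h.p. □

**Remark 3.1.** By (3.1), at a bounded distance from $\hat m$ the error curve is asymptotically the cross-validation curve turned upside down and multiplied by $|\kappa_{01}|/\kappa_{11}\approx0.720$.

**Remark 3.2.** If $f$ is positive at an end point, Section 2 still applies. But then $w_j\to\infty$, and the stationary approximation (2.9) is lost. We do not know the limiting probability that $\hat m$ is a local maximum of $L_0$ in that case.

## 4. Numerical illustrations

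The figures below are evaluations of the limit formulas, not simulations. Babu et al. (2002) consider the Beta$(2,4)$, Beta$(1,2)$, Exp$(1)$ and $N(0,1)$ distributions. The last two are carried to $[0,1]$ by $x/(1+x)$ and $\frac12+\pi^{-1}\tan^{-1}x$, respectively. With $L_0$ and $L_1$ computed on $[0,1]$, Section 2 covers all four examples, and Section 3 covers Beta$(2,4)$ and $N(0,1)$.

The limiting proportion (2.2) of local minima is about $0.284$ for Beta$(1,2)$ and $0.316$ for Beta$(2,4)$.

For Beta$(2,4)$ we have $R=1840/63$, $V\approx0.692$, $\nu\approx4.47n^{2/5}$, $w_1\approx3.797$ and $w_\infty\approx4.295$. The limit in (3.1) for $\theta=0$ and $j=\pm1$ is about $-0.255$. Replacing $\hat m$ by either neighbour therefore lowers the integrated squared error by a fraction asymptotic to about $0.096\,n^{-3/10}(\log n)^{1/2}$. At $n=125$ this expression is about 5 per cent. Limits governed by Gaussian extremes are approached slowly, so this figure indicates only the order of magnitude.

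## References

Adler, R.J., Taylor, J.E., 2007. Random Fields and Geometry. Springer, New York.

Babu, G.J., Canty, A.J., Chaubey, Y.P., 2002. Application of Bernstein polynomials for smooth estimation of a distribution and density function. J. Statist. Plann. Inference 105, 377–392.

Bowman, A.W., 1984. An alternative method of cross-validation for the smoothing of density estimates. Biometrika 71, 353–360.

Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. Ann. Statist. 41, 2786–2819.

Giné, E., Latała, R., Zinn, J., 2000. Exponential and moment inequalities for U-statistics. In: High Dimensional Probability II. Birkhäuser, Boston, pp. 13–38.

Hall, P., 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. J. Multivariate Anal. 14, 1–16.

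Hall, P., Johnstone, I., 1992. Empirical functionals and efficient smoothing parameter selection. J. Roy. Statist. Soc. Ser. B 54, 475–530.

Hall, P., Marron, J.S., 1987. Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. Probab. Theory Related Fields 74, 567–581.

Hall, P., Marron, J.S., 1991. Local minima in cross-validation functions. J. Roy. Statist. Soc. Ser. B 53, 245–252.

Imai, S., Koike, Y., 2025. Gaussian approximation for high-dimensional U-statistics with size-dependent kernels. arXiv:2504.10866.

Leblanc, A., 2010. A bias-reduced approach to density estimation using Bernstein polynomials. J. Nonparametr. Statist. 22, 459–475.

Lovász, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30, 307–358.

Maillard, G., 2021. Local asymptotics of cross-validation in least-squares density estimation. arXiv:2106.09962.

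Rudemo, M., 1982. Empirical choice of histograms and kernel density estimators. Scand. J. Statist. 9, 65–78.

Stone, C.J., 1984. An asymptotically optimal window selection rule for kernel density estimates. Ann. Statist. 12, 1285–1297.

Vitale, R.A., 1975. A Bernstein polynomial approach to density function estimation. In: Statistical Inference and Related Topics, Vol. 2. Academic Press, New York, pp. 87–99.
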